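# Differentiating a Tensor Language with Three Times the Arithmetic, Given Division and Zero Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** How little arithmetic does a purely functional reverse-mode derivative need? Bernstein, Mara, Li, Maclaurin and Ragan-Kelley differentiate sparse tensor programs at four times their cost, in a model that counts real operations and treats predicates as free. We lower this factor to three, at every input, by letting the derivative use division, negated predicates and zero tests. If each zero test is charged as an operation, the factor 10/3 is still attainable. We also prove matching lower bounds for *symmetric* programs, which use no order or arithmetic on indices but may call arbitrary primitives of at most two arguments. Symmetric programs with smooth primitives and no zero tests cannot beat the factor four. Those with division and zero tests cannot beat the factor three, provided their primitives are smooth and their test outcomes constant near the all-ones input.

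## 1 Introduction

We study the constant in the cheap gradient principle for purely functional tensor code. Bernstein et al. [1] introduced a language in which Iverson brackets record sparsity, and gave it a reverse-mode derivative that uses no mutation. Suppose a program $e$ performs $L$ arithmetic operations and has $n_I$ scalar inputs and $n_O$ scalar outputs. Put $\mathrm{cost}_{IO}(e)=L+n_I+n_O$. Their main theorem is
$$\mathrm{cost}_{IO}(\mathbf D^T e)\le 4\,\mathrm{cost}_{IO}(e).$$

To see where the 4 comes from, consider a sparse polynomial whose monomials are listed by a relation $R$:
$$\sum_{i_1,\dots,i_d}[R(i_1,\dots,i_d)]\cdot X[i_1]\cdots X[i_d].$$
Evaluating it takes about $d$ operations per tuple. Its usual gradient takes about $3d$ multiplications and $d$ additions per tuple.

Division offers a shortcut. We can add each monomial into an accumulator for each of its variables, and divide the $i$th accumulator by $X[i]$ at the end. For scalar circuits with division, Sergeev [4] proved a general bound of $3L+n_I$. That bound concerns equality of rational functions, so it promises nothing where a divisor vanishes. Our shortcut does fail there: at $X=(0,2,3)$ the product is zero, and the partial derivative $6$ is lost. Zero values are routine in tensor code.

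This raises the question: **can the factor four be lowered by a purely functional tensor program that is correct at every input, and how far?** Our contributions are:

- **The factor three** (Theorem 6.1). Using division, negation and zero tests, a static transformation computes both the value and the adjoint derivative with at most $3L+n_O$ operations at every input. As in [1], predicates are free. Charging for zero tests gives the factor $10/3$ (Corollary 6.2).
- **Optimality of four for smooth symmetric programs** (Theorem 7.1(a)). For programs without order or arithmetic on indices and without zero tests, no smooth primitives of at most two arguments can lower the factor four. Subtraction and arbitrary real constants are allowed.
- **Optimality of three for regular symmetric programs** (Theorem 7.1(b)). This bound allows division and zero tests, as long as the primitives are smooth and the test outcomes constant near the all-ones input.

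The upper bounds cover all the predicates of [1]. The lower bounds of Theorem 7.1 do not cover derivative programs that use order or arithmetic on indices.

## 2 Examples and Overview

### 2.1 Products That Behave Like Sums

Write $\bar v$ for the adjoint of a value $v$. A sum $v=a+b$ passes $\bar v$ to both arguments unchanged, whereas a product $v=ab$ spends two multiplications on $b\bar v$ and $a\bar v$. When $v\ne0$, however,
$$\frac{dv}{v}=\frac{da}{a}+\frac{db}{b}.$$
So the product can pass the *scaled* adjoint $v\bar v$ to both arguments unchanged.

A value may now receive both plain and scaled contributions. If we sum the two kinds separately, one conversion suffices, whatever the fan-out. The budget is then $L$ for the forward pass, about $L$ for accumulation, and about $L$ for conversions.

### 2.2 Zeros Pay Their Own Way

Suppose $v=ab$ with $a=0$ and $b\neq0$. Scaling by $v$ would destroy $\bar v$, so we keep the plain adjoint and spend a multiplication on $b\bar v$. But the contribution to $b$ is zero and need not be sent. The addition saved pays for that multiplication. Thus zeros cost no extra arithmetic, provided a bracket is allowed to ask whether a value is zero.

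### 2.3 The Trouble with Copies

A summation with exactly one term is a gather, and it is free. The same statement may be a gather at one index and a long sum at another. If we converted adjoints at gathers, a chain of free statements could have an arbitrarily expensive derivative. We therefore pass both kinds of contribution through gathers separately, deciding this entry by entry with predicates.

**Overview.** Section 3 discusses earlier work. Sections 4 and 5 fix the language, cost model and normal form. Section 6 constructs the derivative, and Section 7 proves the lower bounds.

## 3 Relation to Prior Work

### 3.1 Automatic differentiation

**Cheap gradients.** Constant-factor bounds for reverse mode are classical [2, 3]. We build directly on [1]. We use its language, its inner-product derivation of adjoints, and its accounting of additions as edges minus nodes.

**Division.** The closest bound to ours is Sergeev's [4]: the gradient of a rational function of $n$ variables and circuit complexity $L$ has complexity at most $3L+n$. The constant three at generic points is his. He also treats subtraction and division as single operations of the original circuit, which our source language does not. Our upper bound adds correctness at all inputs and a static tensor-level transformation, and has no input-size term.

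**Scaled adjoints and zeros.** Adjoints scaled by primal values appear as *flows* in probabilistic circuits [6]. Differentiating a long product by division, with special handling of zero factors, is also established [5, 7, 8]. We claim neither idea. We show that they fit together within the factor three for arbitrary mixtures of sums, products, unary primitives and gathers.

**Functional languages.** Later work gives efficient reverse mode for other functional and array languages [9, 10, 11, 12]. It concerns expressiveness, asymptotic overhead and practical speed. We know of no general bound below four in that literature for the present operation count.

### 3.2 Lower bounds

Our argument for products is a gate elimination. Substituting for a variable so that a gate becomes constant is a standard move [13, 14]. Symmetry is an established restriction in algebraic complexity [15, 16]. We also use a locality lemma from finite model theory [17], and we extrapolate a number of copies to zero, as in the replica trick of statistical physics. We know of no earlier matching lower bounds for the constants three and four in a model that permits cancellation.

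## 4 Language Definition

### 4.1 Definition and Evaluation

A program is a sequence of tensor bindings followed by a tuple of output tensors. Let $g$ and $s$ denote lists of bounded index variables. Let $\alpha$ select a list from the indices in scope, possibly with repetitions. A binding is an input, a constant tensor, or one of
$$
\begin{array}{ll}
\text{sum:}& X[g]=\sum_{r=1}^{k}\sum_{s}\,[p_r(g,s)]\cdot Z_r[\alpha_r(g,s)],\\[2pt]
\text{product:}& X[g]=[p(g)]\cdot Z_0[\alpha_0 g]\cdot Z_1[\alpha_1 g],\\[2pt]
\text{map:}& X[g]=[p(g)]\cdot\varphi(Z_0[\alpha_0 g],\dots).
\end{array}
$$
The $Z_r$ are earlier tensors, and $\varphi$ has at most two arguments. A false bracket yields zero without evaluating what follows it. The *terms* of a sum entry $X[g]$ are the pairs $(r,s)$ for which $p_r(g,s)$ holds. Arithmetic is exact.

In a **source program**, predicates are those of [1]: affine comparisons and relation atoms, combined by $\wedge$, $\vee$ and $\exists$. Maps are smooth and unary, which is the case treated by the adjoint rule of [1]. As there, each $\varphi$ comes with a primitive $D^T\varphi(z,h)=\varphi'(z)h$.

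A **target program** may also use division as a primitive, negate predicates, and test $Z[\alpha g]=0$ for an earlier tensor $Z$. Predicates may be named to avoid repeating their text.

### 4.2 Cost-Model

A sum entry with $t$ terms costs $\max(t-1,0)$. A product or map entry costs $1$ if its guard holds, and $0$ otherwise. In particular, a division costs $1$. Everything else is free, including memory traffic and Boolean and index computations. This is the cost model of [1]. Zero tests inspect real data, so Section 6.3 also considers charging for them.

## 5 Normal Forms

Every Tensor SSA program of [1] with unary maps translates into a source program of the same cost. A guarded addition or a unary contraction is already a sum. A binary contraction with predicate $p$ becomes a product over all its indices, followed by a sum, both guarded by $p$. In either form, an output entry with $t\geq1$ terms costs $2t-1$.

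Conversely, a sum binding can be written in Tensor SSA at the same cost. Use one unary contraction for each $r$, and combine the results by additions guarded by their supports.

Once sizes and relations are fixed, every tensor entry of a source program has one of four kinds.

| Kind | Definition |
|---|---|
| input | an entry of an input tensor |
| inert | a constant, an empty sum, or an entry with a false guard |
| copy | a sum with exactly one term |
| gate | a sum with at least two terms, or a product or map with a true guard |

Each kind is definable by a target predicate, since "has a term" and "has two distinct terms" are first-order conditions. Let $V$ be the number of gates. Each gate costs at least one, so $V\le L$.

## 6 Derivatives

### 6.1 Plain and Scaled Contributions

We use the same letter for an entry and its value. Let $dv$ be the derivative of $v$ in an input direction $dx$. Put $\lambda_v=v$ if $v\ne0$, and $\lambda_v=1$ otherwise.

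An entry $v$ receives contributions of two kinds. A *plain* contribution $h$ stands for the term $h\,dv$. A *scaled* contribution $h$ stands for $h\,dv/\lambda_v$. We write $P_v$ and $W_v$ for the sums of the plain and scaled contributions. A sum with no contributions is *absent*, and all operations on it are omitted.

### 6.2 The Adjoint (reverse) Derivative

Run $e$, and give each output entry its component of $dy$ as a plain contribution. Then process the bindings in reverse order. Inert entries discard their contributions. Call any other entry *live* if it receives at least one. Only live entries do any work.

A copy of $a$ forwards $P_v$ to $a$ as a plain contribution and $W_v$ as a scaled one, each if present.

A gate or input first computes
$$
H_v=\begin{cases}
P_v+W_v&\text{if }v=0,\\
v\cdot P_v+W_v&\text{if $v$ is a nonzero product},\\
P_v+W_v/v&\text{otherwise.}
\end{cases}\tag{1}
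$$
We call the multiplication or division in (1) a *conversion*. An input returns $H_v$, or zero if it is not live. A gate sends contributions as follows.

| Gate $v$ | Contributions sent | Number sent | Operations |
|---|---|---|---|
| sum of $t$ terms | $H_v$, plain, to each term | $t$ | 0 |
| $\varphi(a)$ | $D^T\varphi(a,H_v)$, plain, to $a$ | 1 | 1 |
| $ab$, neither zero | $H_v$, scaled, to each factor | 2 | 0 |
| $ab$, $a=0\ne b$ (or vice versa) | $b\cdot H_v$, plain, to $a$ | 1 | 1 |
| $ab$, both zero | none | 0 | 0 |

**Theorem 6.1 (cost-efficiency of the Scaled Adjoint).** *Every source program $e$ can be transformed, independently of sizes and data, into a target program $e^T$ whose number of bindings is linear in the length of $e$. For all sizes, relations and real inputs, $e^T$ returns $e(x)$ and $\mathbf D^Te(x,dy)$, never divides by zero, and satisfies*
$$\mathrm{cost}(e^T)\le 2L+V+n_O\le 3L+n_O.$$
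*In particular, $\mathrm{cost}_{IO}(e^T)\le3\,\mathrm{cost}_{IO}(e)$.*

*Proof.* We check that the rules form a tensor program, that they are correct, and that they meet the bound.

**Expressibility.** Each syntactic use of a tensor $Z$ gives a bounded number of families of contributions. A family $j$ consists of a predicate $q_j(g,s)$, a value $T_j[g]$ and a destination $\alpha_j(g,s)$. The predicate combines the original guard with tests for kind, presence and zero values. Bind
$$P_Z[h]=\sum_{j\text{ plain}}\ \sum_{g,s}\,[\,q_j(g,s)\wedge\alpha_j(g,s)=h\wedge\neg\mathrm{inert}_Z(h)\,]\cdot T_j[g],$$
and bind $W_Z$ in the same way. To get the presence predicates, replace the sums by $\vee$ and $\exists$.

Conversions and the operations in the table are guarded products and maps. The tensor $H_Z$ is a guarded sum with at most two terms per entry. Contributions to $Z$ come only from $dy$ and from later bindings of $e$. So in reverse order every tensor is defined once, before it is used. Each division is guarded by $v\ne0$.

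**Correctness.** Consider the total of the terms represented by all unprocessed contributions. Initially it is $\langle dy,\mathbf De(x,dx)\rangle$. We claim that processing an entry preserves it.

At an inert entry, $dv=0$. At a copy of $a$, we have $dv=da$ and $\lambda_v=\lambda_a$. At a nonzero product, the contributions represent
$$\Big(P_v+\frac{W_v}{v}\Big)dv=H_v\frac{dv}{v}=H_v\frac{da}{a}+H_v\frac{db}{b}.$$
At every other gate they represent $H_v\,dv$. The remaining rows of the table express, in order,
$$dv=\textstyle\sum_j da_j,\qquad dv=\varphi'(a)\,da,\qquad dv=b\,da,\qquad dv=0.$$

At the end, the total is $\sum_{\text{inputs}}H_v\,dv$. This holds for every $dx$, so the returned vector is $\mathbf D^Te(x,dy)$.

**Cost.** Suppose a live entry $v$ receives $\mathrm{in}_v$ contributions and sends $\mathrm{out}_v$. Then
$$\sum_v\mathrm{in}_v\le n_O+\sum_v\mathrm{out}_v.$$
A live copy performs $\mathrm{in}_v-\mathrm{out}_v$ additions, because it forwards one contribution for each nonempty sum. A live gate or input performs $\mathrm{in}_v-1$ additions, counting the possible addition in (1). If $n'$ inputs are live, the reverse pass therefore performs at most
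$$n_O-n'+\sum_{\text{live gates}}(\mathrm{out}_v-1)$$
additions.

In each row of the table, $\mathrm{out}_v-1$ plus the number of operations is at most the original cost of the gate. Including the forward pass, we obtain
$$\mathrm{cost}(e^T)\le 2L+n_O-n'+\#\text{conversions}.\tag{2}$$
There is at most one conversion per live gate or input, hence at most $V+n'$ in all. This proves the bound.

Finally, $e^T$ has $2n_I+2n_O$ inputs and outputs together, and $3L+n_O+2n_I+2n_O\le3(L+n_I+n_O)$. ∎

The term $V$ can be well below $L$. For a sequence of binary contractions whose nonempty sums all have at least $t$ terms, $V\le\frac{t+1}{2t-1}L$. The factor then tends to $5/2$ as $t$ grows.

### 6.3 Paying for the Tests

**Corollary 6.2.** *Charge one operation for each comparison of a real number with zero. For every source program there are two target programs computing its value and adjoint, one of which costs at most*
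$$\tfrac{10}{3}L+n_I+2n_O.$$
*Which one to use depends only on the sizes and relations.*

With the convention of [1], which adds $n_I+n_O$ to the cost of the adjoint, this gives the factor $10/3$ in $\mathrm{cost}_{IO}$.

*Proof.* Let $B$ be the total cost of the sums and maps, so there are $L-B$ product gates.

In $e^T$, it is enough to test the inputs, sum gates and map gates once each. Whether any other entry is zero follows by Boolean operations. This takes at most $n_I+B$ tests.

Inputs, sums and maps account for at most $n'+B$ conversions. A nonzero product converts only if it receives a plain contribution. Such a contribution originates at an output, a sum gate or a map gate, since zero products send only to entries of value zero. At most $n_O+2B$ contributions originate in this way, and copies do not increase their number. By (2), the cost including tests is at most
$$2L+4B+n_I+2n_O.$$

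The second program uses only plain contributions, and every product sends $bH_v$ and $aH_v$. It needs no tests or conversions. The same count bounds its cost by $4L-2B+n_O$.

Use the first program when $B\le L/3$, and the second otherwise. ∎

## 7 Lower Bounds

### 7.1 Symmetric Programs

We consider target programs with one size variable $n$, one $d$-ary relation $R$, and one input vector $X$ of length $n$. Such a program is **symmetric** if its indices range over $[0,n)$ and its only atomic predicates are equalities of index variables, atoms $R(i_1,\dots,i_d)$ in index variables, and zero tests. It may use tensors of any order, any real constants, and any primitives of at most two arguments. Some bound on arity is necessary, since one wide primitive could hide arbitrary work.

The program is **regular at $\xi$** if, for every instance $(n,R)$, there is a neighbourhood of $X=(\xi,\dots,\xi)$ on which all zero tests have constant outcomes and all executed primitive calls are smooth. A program with smooth primitives and no zero tests is regular everywhere.

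For a polynomial $f$ in $d$ variables, put
$$F_f(X)=\sum_{i_1,\dots,i_d}[R(i_1,\dots,i_d)]\cdot f(X[i_1],\dots,X[i_d]).$$
We use two polynomials.

- For $d\ge3$, let $f_\times=x_1\cdots x_d$.
- For $d=2t+2\geq4$, name the variables $y,a_1,b_1,\dots,a_t,b_t,z$. Set $p_0=y$ and $p_j=(p_{j-1}+a_j)b_j$. Let $f_{\rm alt}=(p_t+z)^2$.

For nonempty $R$, the direct source programs cost $d|R|-1$ and $(d+1)|R|-1$ respectively.

**Theorem 7.1 (optimality for symmetric programs).** *Let $\varepsilon>0$.*

*(a) Suppose a symmetric program is regular at $0$ and computes $\nabla F_{f_\times}$ near the zero vector on all instances. Then on some instance with $n\le\varepsilon|R|$, its cost at that vector is at least $(4d-6-\varepsilon)|R|$.*

*(b) Suppose a symmetric program is regular at $1$ and computes $\nabla F_{f_{\rm alt}}$ near the all-ones vector on all instances. Then on some instance with $n\le\varepsilon|R|$, its cost at that vector is at least $(3d-5-\varepsilon)|R|$.*

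Take $d$ large and $\varepsilon$ small. Then no bound of the form $\kappa L+C(n_I+n_O)$ holds with $\kappa<4$ in class (a), or with $\kappa<3$ in class (b), whatever the constant $C$.

Both bounds are matched within their classes. For $f_\times$, the rules of [1] produce a program in class (a). For $f_{\rm alt}$, Theorem 6.1 produces a program in class (b), because all its non-inert primal entries are positive near the all-ones vector.

The proof isolates the work done for one tuple of $R$. Let $K\supseteq\mathbb R$ be a field. Say that an element of $K[[x_1,\dots,x_d]]$ is a *function of* $h_1,\dots,h_r$ if it is a formal power series over $K$ in the differences $h_j-h_j(0)$.

A **cell** is a directed acyclic graph with sources $x_1,\dots,x_d$. Its other nodes are called *gates*. Each gate has at most two predecessors, and its value is a function of theirs. For each $k$, the cell also has a list of nodes called the *messages to $k$*. It **delivers** $(g_1,\dots,g_d)$ if each $g_k$ is a function of $x_k$ and the messages to $k$. Its **weight** is the number of gates plus the total length of the lists.

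Write $\pi_k=\prod_{j\ne k}x_j$ and $\pi_{kl}=\prod_{j\ne k,l}x_j$.

**Lemma 7.2.** *For $d\ge2$ and units $U_k\in K[[x]]$, a cell delivering $(U_k\pi_k)_k$ has weight at least $4d-6$.*

**Lemma 7.3.** *A cell delivering $(\nabla f_{\rm alt})(1+x)$ has weight at least $3d-5$.*

**Lemma 7.4.** *Suppose a symmetric program is regular at $\xi$ and computes $\nabla F_f$ near the constant vector $\xi$ on all instances. Let $w_0$ be a positive integer and $\varepsilon>0$. Suppose its cost at that vector is below $(w_0-\varepsilon)|R|$ on every instance with $n\le\varepsilon|R|$. Then some cell of weight below $w_0$, over some field $K\supseteq\mathbb R$, delivers $(\nabla f)(\xi+x)$.*

*Proof of Theorem 7.1.* If either part failed, Lemma 7.4 would give a cell contradicting Lemma 7.2 or Lemma 7.3. ∎

The rest of this section proves the three lemmas.

### 7.2 The Weight of a Cell

*Proof of Lemma 7.2.* We use induction on $d$, over all fields $K$ at once. Every list is nonempty, since $U_k\pi_k$ is not a function of $x_k$ alone. This settles $d=2$. Let $d\ge3$.

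We may *simplify* a cell without increasing its weight. Delete constant nodes. Absorb a gate with just one distinct predecessor into the gates and lists that use it. Delete gates that lead to no message. A *use* of a node is an occurrence as a predecessor or as a list entry. After simplification, every gate has two distinct predecessors and at least one use.

For $l\ne k$,
$$\partial_l(U_k\pi_k)=(U_k+x_l\partial_lU_k)\,\pi_{kl},\tag{3}$$
which is a unit times $\pi_{kl}$. For fixed $k$, the monomials $\pi_{kl}$ with $l\ne k$ have no common nonunit factor in the unique factorization domain $K[[x]]$.

**Step 1: removing a list saves two.** If some list has at least two entries, remove it, and call its index $i$.

Otherwise every list is a single node. This node must be a gate, since it depends on $d-1\ge2$ variables. The last gate $h$ in a topological order is a message to some $i$. By the chain rule, there is a series $A$ with $\partial_l(U_i\pi_i)=A\,\partial_lh$ for all $l\ne i$. By (3), $A$ is a unit, so $\partial_lh$ is a unit times $\pi_{il}$.

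If $h$ were also the message to some $j\ne i$, then $\pi_{il}$ and $\pi_{jl}$ would differ by a unit for any $l\notin\{i,j\}$. They do not. Hence we can remove both list $i$ and the gate $h$.

In either case the weight falls by at least two, and the remaining lists still deliver $U_k\pi_k$ for $k\ne i$. Simplify again.

**Freezing a coordinate.** Write $x'=(x_k)_{k\ne i}$. Let $u$ be a series with $u(0)=0$ and $\partial_iu$ a unit. By the formal inverse function theorem,
$$K[[x]]=K[[u,x']]\subset K'[[x']],\qquad K'=K((u)).$$
Over $K'$, the series $u$ is a constant. Each gate and each delivered value is still a function of its arguments: re-expand its series about their new constant terms, which lie in $K[[u]]$.

Moreover, $x_i$ is a unit of $K'[[x']]$, because its expansion at $x'=0$ has a nonzero linear term in $u$. Thus the remaining delivered values have the form required by the lemma in $d-1$ variables.

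**Step 2: removing $x_i$ saves two more.** The source $x_i$ has a use, since the remaining delivered values depend on it. If it has at least two, freeze $u=x_i$. Each use is then a constant list entry or a gate with one remaining predecessor, and can be deleted.

Suppose instead that $x_i$ has exactly one use. This is not a list entry, because at least two delivered values depend on $x_i$. So the use is by a gate $h$, and every delivered value depends on $x_i$ only through $h$. Hence $\partial_ih$ divides $\partial_i(U_k\pi_k)$ for every $k\ne i$. By (3), $\partial_ih$ is a unit.

Freeze $u=h-h(0)$. The gate $h$ becomes constant and is deleted, leaving $x_i$ unused. At least one use of $h$ can be deleted as well.

In both cases we obtain a cell in $d-1$ variables whose weight is at least four less than the original. This completes the induction. ∎

This lemma also has a consequence that needs no symmetry. Any straight-line program of smooth two-argument operations that computes $\nabla(x_1\cdots x_d)$ near the origin gives a cell with $d$ messages. It therefore has at least $3d-6$ operations. Prefix and suffix products attain this number.

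*Proof of Lemma 7.3.* Shifting the variables does not affect the derivative identities below, so we suppress the shift. Put $Q=p_t+z$ and $q_k=\partial_kQ$. The delivered values are $g_k=2Qq_k$, and each depends on every variable. So every list is nonempty. Let $J$ be the set of the $2t=d-2$ variables $a_j,b_j$.

We first show that distinct $k,l\in J$ cannot have the same node as their only message. If they did, the chain rule would give
$$\partial_zg_k\,\partial_ug_l=\partial_zg_l\,\partial_ug_k$$
for every variable $u\notin\{k,l,z\}$. Since $\partial_zg_k=2q_k$, this reduces to
$$q_k\,\partial_uq_l=q_l\,\partial_uq_k.\tag{4}$$
Now
$$q_{a_j}=b_j\cdots b_t,\qquad q_{b_j}=(p_{j-1}+a_j)\,b_{j+1}\cdots b_t.$$
For each pair, choose $u$ as follows:

- for $a_i,a_j$ with $i<j$, take $u=b_i$;
- for $a_i,b_j$, take $u=y$;
- for $b_i,b_j$ with $i<j$, take $u=a_j$.

In each case exactly one of $q_k,q_l$ depends on $u$, contradicting (4).

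Next suppose list $k$ has $r$ entries. These nodes and their ancestors form a graph with at most $r$ connected components and at least $d-1$ sources. If this graph has $G$ gates, counting its edges gives $2G\ge G+(d-1)-r$. So $G\ge d-1-r$.

Let $I\subseteq J$ be the set of variables with exactly one message. The lists have total length at least $2d-2-|I|$.

If $I$ is nonempty, its messages are distinct gates. The earliest of them, together with its ancestors, accounts for at least $d-2$ gates. The other $|I|-1$ come later. The weight is therefore at least
$$(2d-2-|I|)+(d-2)+(|I|-1)=3d-5.$$

If $I$ is empty, take $k\in J$ with a list of length $r$. There are at least $r+2d-4$ messages and at least $d-1-r$ gates. The total is again at least $3d-5$. ∎

### 7.3 From Programs to Cells

*Proof of Lemma 7.4.* Fix a positive integer $\tau$. We construct a real cell of weight below $w_0$ that delivers the gradient up to degree $\tau$, and then remove this truncation. All constants said to depend on the program may also depend on $d$.

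**Step 1: the instances.** Let $\mathcal T$ be the infinite hypertree in which every edge has one vertex of each of $d$ *sorts*, and every vertex lies in $\Delta$ edges.

For any prescribed radius, there is a finite hypergraph $R_0$ whose balls of that radius are isomorphic to those of $\mathcal T$. Indeed, let $\Gamma$ be the free product of $d$ cyclic groups of order $\Delta$. The edges of $\mathcal T$ are the elements of $\Gamma$, and its vertices are the cosets of the factors. A free product of finitely many finite groups is residually finite [18]. So we can take the quotient by a finite-index normal subgroup with no short nontrivial element.

Let $R$ consist of $N=\Delta^2$ disjoint copies of $R_0$, with each edge ordered by sort. If $R$ has $n_0$ vertices of each sort, then $n=dn_0$ and $|R|=\Delta n_0$. We take $\Delta$ large in terms of the program, $\tau$, $w_0$ and $\varepsilon$. In particular $n\le\varepsilon|R|$, so the cost hypothesis applies. We take the prescribed radius larger than all the radii used below, which depend only on the program.

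**Step 2: the program is local.** The $\rho$-*type* of a tuple is the isomorphism type of the structure induced on the vertices within distance $\rho$ of it, with the tuple marked. We use the following form of Hanf locality [17, Chapter 4].

> In a finite relational structure, if tuples $a$ and $b$ have the same $(3\rho+1)$-type, then there is a permutation $\theta$ of the universe such that $(a,c)$ and $(b,\theta c)$ have the same $\rho$-type for every $c$.

Consider the constant input $\xi$. There is a $\rho\ge1$, depending only on the program, such that every tensor value and every predicate value depends only on the $\rho$-type of its index tuple. This follows by induction over the program. The quoted fact handles sums and quantifiers, one index at a time, and the other cases are immediate. By regularity, the predicates keep these values on nearby inputs.

Call a tuple *local* if all its entries lie in one edge. This includes the empty tuple. Let $q$ bound the number of indices in any statement.

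We claim that a nonlocal tuple of length at most $q$ shares its $\rho$-type with at least $|R|(\Delta-1)/2$ tuples. Since there are no short cycles, it has two entries $a,b$ that lie in no common edge. Group its entries into clusters, linking entries at distance at most $2\rho+1$. The type is preserved if we move the clusters into distinct copies of $R_0$ by isomorphisms of tree balls. There are two cases.

- If $a$ and $b$ are in different clusters, they have at least $n_0\cdot n_0/2\ge n_0\Delta^2/2$ possible pairs of images.
- If they are in the same cluster, $a$ has $n_0$ possible images. For each, the first two edges of the path to $b$ can be chosen in $\Delta(\Delta-1)$ ways, giving distinct images of $b$.

This proves the claim.

Suppose a sum entry with local index $g$ had a term whose tuple $(g,s)$ is nonlocal. Every tuple of that type would also be a term of an entry with local index. The statement has at most $d^q|R|$ such entries, so it would cost at least
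$$|R|(\Delta-1)/2-d^q|R|.$$
For large $\Delta$ this contradicts the cost hypothesis. Hence entries with local indices take their arguments only from entries with local indices. The outputs have local indices and the guards are fixed, so we may discard all other entries.

**Step 3: a message-passing scheme.** The *pattern* of a local tuple is its sequence of sorts. Local tuples with the same pattern have the same type, so they execute the same instructions. The empty pattern has one tuple. A pattern involving one sort has one tuple per vertex of that sort. Any other pattern has one tuple per edge.

The program therefore acts as a list of *quantities*. Each quantity is global, or attached to every vertex of one sort, or attached to every edge. A vertex can read its own quantities and the global ones. An edge can read its own quantities, those of its vertices, and the global ones. Apart from inputs and constants, each quantity is one of:

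- an *operation*: a smooth function of at most two earlier readable quantities;
- a *message sum*: at a vertex, the sum over its $\Delta$ edges of an earlier quantity readable at those edges;
- a *total*: the global sum of an earlier readable quantity over all edges, or over all vertices of one sort.

The length of this list is at most some $\ell$ depending only on the program.

Let $w$ be the number of edge operations plus the number of message sums. An edge operation costs $|R|$. A message sum costs at least $(\Delta-1)n_0$. Therefore
$$w(1-1/\Delta)<w_0-\varepsilon,$$
which gives $w<w_0$ once $\Delta\ge w_0/\varepsilon$. We also require $\Delta>\ell\tau$.

We cannot yet read off a cell, because the quantities at a vertex may carry information obtained from other vertices in earlier rounds. The next two steps remove that feedback.

Both steps use the following degree bound. Consider a recursion of length at most $\ell$ in $\mathbb R[c][[x]]$, starting from series that do not involve $c$. Suppose each step is either a composition with a Taylor series not involving $c$, or has the form $A+cB$. In the second case, $A$ and $B$ are such compositions of earlier values, and $B$ vanishes at $x=0$. Then:

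> $(*)$ The coefficient of a monomial of degree $j$ in $x$ has degree at most $\ell j$ in $c$.

Indeed, composition preserves a bound of the form $ij$. A step $A+cB$ raises it to at most $(i+1)j$.

**Step 4: the totals may be frozen.** Fix a perturbation of $R_0$ that assigns to each vertex of sort $k$ either $\xi$ or $\xi+x_k$. Apply it to $c$ of the $N$ copies, and expand all quantities as Taylor series in $x$.

Every total has the form $NA+c(A'-A)$. Here $A$ and $A'$ are the sums over an unperturbed and a perturbed copy, each computed using the earlier global quantities. The difference $A'-A$ vanishes at $x=0$. Treating $c$ as an indeterminate therefore gives a recursion to which $(*)$ applies.

For $c=1,\dots,N$, the outputs in a perturbed copy equal the true gradient, which does not depend on $c$. Since $N>\ell\tau$, this equality also holds at $c=0$, up to degree $\tau$. At $c=0$, induction shows that every global quantity has its unperturbed value.

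Thus, for every such perturbation, the outputs remain correct up to degree $\tau$ when all global quantities are replaced by their values at the constant input. From now on we make this replacement.

**Step 5: the remaining feedback may be removed.** An output now depends only on inputs within distance $\ell$, so we may compute on $\mathcal T$. For $1\le c\le\Delta$, choose a connected subhypertree $S$ in which every vertex lies in exactly $c$ edges of $S$. Give its vertices of sort $k$ the input $\xi+x_k$, and give all other vertices the input $\xi$. Step 4 applies to the restriction of this perturbation to any ball of radius $\ell$.

By symmetry, each quantity has a single value on all edges of $S$, or on all vertices of $S$ of its sort. Let $v$ be a vertex of $S$ of sort $k$. An edge at $v$ that is not in $S$ leads into a branch whose other inputs are all unperturbed. That branch communicates with the rest of the tree only through $v$. Hence every quantity readable at this edge is a fixed smooth function of earlier quantities at $v$, and this function does not depend on $c$.

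Each message sum at $v$ thus has the form
$$\sigma=c\,h+(\Delta-c)A=\Delta A+c\,(h-A).\tag{5}$$
Here $h$ is the summand on the edges of $S$, and $A$ is a fixed function of earlier quantities at $v$. The difference $h-A$ vanishes at $x=0$. These equations and the operations again define a recursion in $\mathbb R[c][[x]]$ satisfying $(*)$. It is one recursion for all the sorts together.

Let $g_k=\partial_kf$, and let $\mathbf e_k$ be the $k$th unit vector. The correct output at $v$ is
$$c\,g_k(\xi+x)+(\Delta-c)\,g_k(\xi+x_k\mathbf e_k).\tag{6}$$
The recursion agrees with (6) up to degree $\tau$ for $c=1,\dots,\Delta$. Since $\Delta>\ell\tau$, it agrees up to degree $\tau$ identically in $c$.

Set $c=0$. By (5) and induction, every quantity at a vertex of sort $k$ now lies in $\mathbb R[[x_k]]$. The edge operations consequently form the gates of a cell with sources $x_1,\dots,x_d$. As its messages to $k$, take the summands $h$ of the message sums of sort $k$. A summand that is a vertex quantity is represented by the corresponding source, and a constant summand is dropped. This cell has weight at most $w$.

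Now differentiate the recursion with respect to $c$ at $c=0$. Equation (5) gives
$$\partial_c\sigma=\Delta\,\partial_cA+h-A.$$
By the chain rule, $\partial_cA$ is a linear combination of the derivatives of earlier quantities at $v$, with coefficients in $\mathbb R[[x_k]]$. The same is true of the derivative of any operation at $v$. By induction, the derivative of every quantity at $v$ lies in
$$\mathbb R[[x_k]]+\sum_h\mathbb R[[x_k]]\,h,$$
where $h$ ranges over the summands of the message sums of sort $k$, evaluated at $c=0$.

The derivative of (6) is $g_k(\xi+x)-g_k(\xi+x_k\mathbf e_k)$, and its second term lies in $\mathbb R[[x_k]]$. So the cell delivers $g_k(\xi+x)$ up to degree $\tau$, for every $k$.

**Step 6: removing the truncation.** There are only finitely many graphs with message lists of weight below $w_0$. One of them therefore occurs for infinitely many $\tau$. Take a nonprincipal ultrafilter on those values of $\tau$, and let $K$ be the corresponding ultrapower of $\mathbb R$.

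Taking ultraproducts coefficient by coefficient gives series over $K$ for the gates and for the delivering functions. Each coefficient of a delivered value is a polynomial in finitely many of these coefficients, and it is correct for all sufficiently large $\tau$. It is therefore correct over $K$. The resulting cell has weight below $w_0$ and delivers $(\nabla f)(\xi+x)$ exactly. ∎

## References

[1] G. Bernstein, M. Mara, T.-M. Li, D. Maclaurin and J. Ragan-Kelley. Differentiating a tensor language. arXiv:2008.11256, 2020.

[2] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science* 22 (1983), 317–330.

[3] A. Griewank and A. Walther. *Evaluating Derivatives*, 2nd edition. SIAM, 2008.

[4] I. S. Sergeev. On the complexity of the gradient of a rational function. *Journal of Applied and Industrial Mathematics* 2 (2008), 385–396.

[5] A. Darwiche. A differential approach to inference in Bayesian networks. *Journal of the ACM* 50 (2003).

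[6] Y. Choi, M. Dang and G. Van den Broeck. Group fairness by probabilistic modeling with latent fair decisions. AAAI, 2021.

[7] J. Maene and L. De Raedt. The gradient of algebraic model counting. arXiv:2502.18406, 2025.

[8] R. Schenck, O. Rønning, T. Henriksen and C. Oancea. AD for an array language with nested parallelism. SC, 2022.

[9] T. Smeding and M. Vákár. Efficient CHAD. arXiv:2307.05738, 2023.

[10] A. Radul, A. Paszke, R. Frostig, M. Johnson and D. Maclaurin. You only linearize once: tangents transpose to gradients. arXiv:2204.10923, 2022.

[11] M. Huot and A. Shaikhha. Denotationally correct, purely functional, efficient reverse-mode automatic differentiation. arXiv:2212.09801, 2022.

[12] T. Smeding, M. Konarski, S. Peyton Jones and A. Fitzgibbon. Dual-numbers reverse AD for functional array languages. arXiv:2507.12640, 2025.

[13] V. Ya. Pan. Methods of computing values of polynomials. *Russian Mathematical Surveys* 21 (1966).

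[14] E. Demenkov and A. Kulikov. An elementary proof of a $3n-o(n)$ lower bound on the circuit complexity of affine dispersers. MFCS, 2011.

[15] A. Dawar and G. Wilsenach. Symmetric arithmetic circuits. ICALP, 2020.

[16] P. Dwivedi, B. Pago and T. Seppelt. Lower bounds in algebraic complexity via symmetry and homomorphism polynomials. arXiv:2601.09343, 2026.

[17] L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.

[18] J.-P. Serre. *Trees*. Springer, 1980.
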